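# Population Games With Bursty Clocks: Convergence to Nash Equilibria When Every Subpopulation Game Has a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence of pairwise comparison dynamics is known mainly for potential and contractive games. This article shows that a much wider class is obtained by changing only the law of the revision times. We work with the deterministic large-population model, finitely many strategies and continuous payoffs. We call a clock bursty if, in the long run, an agent is with high probability active in both or in neither of two adjacent time windows of equal length. Independent inter-revision times with tail $1/(1+a)$ give such a clock. We prove that under a bursty clock, for any game and any pairwise comparison protocol, a trajectory either converges to a Nash equilibrium or accumulates at two distinct equilibria of one subpopulation game, meaning the game left when some agents are held fixed. Hence it converges whenever every subpopulation game has a unique equilibrium. This class contains the strictly contractive games and all P-function games. Clocks with sufficiently many exponential sub-strategies in parallel achieve this convergence up to any prescribed error. Among the tails $(1+a)^{-\alpha}$, only $\alpha=1$ gives convergence throughout the class. We also prove that a renewal clock with positive density eliminates strictly dominated strategies, in all games and under all pairwise comparison protocols, if and only if its mean is infinite.

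## I. Introduction

An evolutionary model of a large population has three ingredients [1]. A population game assigns payoffs to strategies, a revision protocol describes how an agent chooses, and a clock determines when it may choose. The central question is whether simple protocols, such as the pairwise comparison (PC) protocols [3], [4], lead the population to a Nash equilibrium.

The answer is affirmative for potential games [5] and, if the protocol is impartial, for contractive games [6]. Dissipativity methods extend these two results to weighted and dynamic payoff mechanisms [7]–[9]. In other games, a unique equilibrium can be unstable [10], [11], and strictly dominated strategies can survive [12].

### A. Bursty Revision Times

The standard population model uses Poisson clocks. Kara, Martins and Arcak [2] replaced them by Erlang clocks, which arise when a strategy consists of sub-strategies performed in series. They showed that convergence persists for potential games. For strictly contractive games, they gave a sufficient condition that asks for an impartial protocol and a large revision rate.

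Their work turns the law of the clock into a modeling variable, and it raises the question of how much of the long-run behavior is decided by that law. Erlang clocks are more regular than Poisson clocks. We go in the opposite direction and study clocks with bursts of activity separated by long pauses, a qualitative pattern that is also observed in human behavior [13]. We find that suitable irregularity produces convergence in games that are neither potential nor contractive.

### B. Deterministic Approximation and Stability Analysis

Call two distinct states *rivals* if both are equilibria of the game that remains after some part of the population is committed to fixed strategies. Our results are the following.

1. Under a bursty clock and any PC protocol, in any continuous game, a trajectory converges to a Nash equilibrium unless its limit set contains two rivals (Theorem 1). Thus, all trajectories converge in every game without rivals. One clock serves all such games and all PC protocols.
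2. For a given game without rivals and a given PC protocol, a clock with sufficiently many sub-strategies in parallel brings every trajectory within any prescribed distance of the equilibrium (Theorem 2).
3. A renewal clock with positive density fails in some game without rivals if its mean is finite, or if its tail is regularly varying with index in $(-1,0)$ (Theorem 3).
4. A renewal clock with positive density eliminates strictly dominated strategies in all games and under all PC protocols exactly when its mean is infinite (Theorem 4).

All four results concern the deterministic model. They provide no convergence rate, and the counterexamples use several populations.

The games without rivals include those whose negated payoff map is a P-function. This is a standard condition for uniqueness of equilibria [14], [15]. The convergence results in [15] require further hypotheses, whereas none is needed here.

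That separated time scales can stabilize is an old idea. It appears in the Fisher–Fuller theorem on diagonal scaling of matrices [16] and in multiple-time-scale learning for particular classes of games [17]. Closest in spirit are the observations that heterogeneous adaptation rates damp oscillations in cyclic games [18], and that fractional-order dynamics can stabilize rock-paper-scissors locally [19]. Other approaches change the learning rule, using auxiliary states for local stabilization [20] or random search [21]. We keep the memoryless protocols and obtain a global statement about every game.

Uniqueness in all subproblems has been exploited in discrete settings, notably in Murty's pivoting method [22], unique sink orientations [23] and weakly acyclic games [24]. Our induction is related to these arguments, but it has to handle a continuum of time scales and agents who do not solve their subproblems.

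## II. Overview of the Framework

### A. Agents, Strategies and the Population State

The strategies $\{1,\dots,n\}$ are partitioned into sets $\mathbb S_1,\dots,\mathbb S_d$, one for each of $d\ge1$ populations. We write $i\sim j$ when $i$ and $j$ lie in the same set. Population $k$ makes up a share $w_k>0$ of all agents, where $\sum_kw_k=1$. The population state lists the share of agents playing each strategy, and belongs to

$$\Delta:=\Big\{\xi\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{i\in\mathbb S_k}\xi_i=w_k\ \text{ for all }k\Big\}.$$

Inequalities between vectors are entrywise, and $\|\cdot\|$ is the $\ell_1$ norm.

### B. Payoffs and Population Games

A game is a continuous map $\mathcal F:\Delta\to\mathbb R^n$. Its best replies at $\xi$ and its Nash equilibria are

$$\mathcal B(\xi):=\{i\mid \mathcal F_i(\xi)\ge\mathcal F_j(\xi)\text{ for all }j\sim i\},$$

$$\mathbb{NE}(\mathcal F):=\{\xi\in\Delta\mid \xi_i>0\implies i\in\mathcal B(\xi)\}.$$

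Every game has a Nash equilibrium [1, Theorem 2.1.1].

### C. The Revision Paradigm

*1) Revision Times:* A *clock* is the random set $\mathcal N\subset(0,\infty)$ of revision times of a randomly selected agent. We assume that $\mathcal N$ is almost surely infinite, with finitely many points in each bounded set, and that $\mathbb P(t\in\mathcal N)=0$ for every $t$. An interval is *hit* if it contains a point of $\mathcal N$, and *missed* otherwise. These assumptions make

$$h(s,t):=\mathbb P\big((s,t]\text{ is hit}\big),\qquad 0\le s\le t,$$

a continuous function.

A *renewal clock* has revision times $\sigma_l=T_1+\dots+T_l$, where the $T_l$ are i.i.d., have a density on $(0,\infty)$, and are independent of the agent's initial strategy. Its tail and truncated mean are

$$S(a):=\mathbb P(T_1>a),\qquad M(a):=\int_0^aS(u)\,du,$$

so that $M(\infty)$ is its mean.

*2) Revision Protocols:* A revising agent who plays $i$ and sees the payoff vector $\pi$ next plays $j$ with probability $\mathcal T_{i,j}(\pi)$.

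**Definition 1.** A *PC protocol* is a continuous map $\mathcal T$ from $\mathbb R^n$ to the stochastic matrices such that, for $j\ne i$, we have $\mathcal T_{i,j}(\pi)>0$ if and only if $j\sim i$ and $\pi_j>\pi_i$.

We never assume impartiality. Our counterexamples use the Smith protocol [4], normalized so that it gives probabilities:

$$\mathcal T_{i,j}(\pi)=\frac{[\pi_j-\pi_i]_+}{\max\{1,\sum_{l\sim i}[\pi_l-\pi_i]_+\}},\qquad j\sim i,\ j\ne i.$$

### D. The Evolutionary Dynamics Model

Let $I(t)$ be the strategy of the selected agent. Fix a joint law of $(I(0),\mathcal N)$ with $\mathbb P(I(0)\in\mathbb S_k)=w_k$, and let $p$ be a continuous deterministic payoff path. Conditionally on $(I(0),\mathcal N)$, the process $I$ is a right-continuous Markov chain that moves only at the times $t\in\mathcal N$, with transition matrix $\mathcal T(p(t))$. The *Evolutionary Dynamics Model* (EDM) requires that

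$$x_i(t)=\mathbb P(I(t)=i),\tag{EDMa}$$

$$p(t)=\mathcal F(x(t)).\tag{EDMb}$$

Every solution satisfies

$$|x_i(t)-x_i(s)|\le h(s,t).\tag{1}$$

Solutions exist by the Schauder–Tychonoff theorem. Indeed, the paths in $\Delta$ that satisfy (1) form a compact convex set under locally uniform convergence, and the right side of (EDMa) depends continuously on $x$ by dominated convergence. We will not need uniqueness. We denote by $\Omega(x)$ the set of limit points of $x(t)$ as $t\to\infty$.

For a renewal clock with density $f$, let $r_i(t)$ be the flow of revising agents who were playing $i$. Then (EDMa) reads

$$\dot x=\mathcal T(p)^\top r-r,\qquad r(t)=f(t)x(0)+\int_0^tf(t-s)\,\mathcal T(p(s))^\top r(s)\,ds.$$

An exponential density gives the standard EDM. An Erlang density gives the model of [2], with all agents starting in their first sub-strategy.

## III. Bursty Evolutionary Dynamics

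### A. Bursty Revision Times

**Definition 2.** For a clock, let

$$\beta(t):=\sup_{0<a\le t}\mathbb P\big(\text{exactly one of }(t-a,t]\text{ and }(t,t+a]\text{ is hit}\big).$$

The *turnover* of the clock is $\kappa:=\limsup_{t\to\infty}\beta(t)$. The clock is *bursty* if $\kappa=0$.

Thus, under a bursty clock, nearly the same agents are active in two adjacent windows of equal length, whatever that length is. A Poisson clock has $\kappa=1/2$.

**Proposition 1.** A renewal clock is bursty if and only if

$$M(\infty)=\infty\qquad\text{and}\qquad\lim_{a\to\infty}\frac{aS(a)}{M(a)}=0.\tag{2}$$

For regularly varying tails, sufficiency can also be read off from Erickson's limit theorem for spent and residual waiting times [25]. Appendix A gives a direct proof.

The basic example is $S(a)=1/(1+a)$, for which $M(a)=\log(1+a)$. It describes an exponential clock whose rate is redrawn after each revision from the unit exponential law.

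### B. Sub-Strategies in Parallel

Small turnover is attainable with a finite-dimensional model. Let $\lambda_l:=2^{-l}\lambda$ for $l=1,\dots,m$, where $\lambda>0$, and let $\Lambda:=\sum_l\lambda_l$. After each revision, the agent is assigned a single sub-strategy. With probability $\lambda_l/\Lambda$ it is sub-strategy $l$, whose duration is exponential with rate $\lambda_l$. Writing $x_i=\sum_lx_{i,l}$, we obtain

$$\dot x_{i,l}=\frac{\lambda_l}{\Lambda}\sum_{j=1}^n\sum_{l'=1}^m\lambda_{l'}x_{j,l'}\,\mathcal T_{j,i}(\mathcal F(x))-\lambda_lx_{i,l}.\tag{3}$$

The agent's sub-strategy index is an irreducible Markov chain with uniform stationary law. Hence, from any initial condition, the probability that $(s,s+a]$ is missed differs from

$$g(a):=\frac1m\sum_{l=1}^me^{-\lambda_la}$$

by an amount that vanishes as $s+a\to\infty$. The sum $g(a)-g(2a)$ telescopes, and therefore

$$\kappa=\sup_{a>0}2\big(g(a)-g(2a)\big)\le 2/m.\tag{4}$$

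The same bound holds for $m$ equally large groups of agents with fixed Poisson rates $\lambda_1,\dots,\lambda_m$.

### C. Prelude to Stability Analysis

Suppose that a share $z_i$ of the agents is committed to strategy $i$, for each $i$. We call the game among the other agents a *subpopulation game*. Expressed as states of the whole population, its equilibria are

$$\mathbb{NE}_z:=\{\xi\in\Delta\mid \xi\ge z,\ \text{ and }\ \xi_i>z_i\implies i\in\mathcal B(\xi)\}.$$

In particular, $\mathbb{NE}_0=\mathbb{NE}(\mathcal F)$. The definition and the continuity of $\mathcal F$ give two properties.

- **(N1)** If $\xi\in\mathbb{NE}_z$ and $z\le z'\le\xi$, then $\xi\in\mathbb{NE}_{z'}$.
- **(N2)** The set of pairs $(z,\xi)$ with $\xi\in\mathbb{NE}_z$ is closed.

**Definition 3.** Two distinct states are *rivals* if they belong to $\mathbb{NE}_z$ for the same $z\in\mathbb R^n_{\ge0}$. A game is *rival-free* if it has no rivals.

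A rival-free game has exactly one Nash equilibrium. Since the property depends only on the best replies, it is preserved by strictly increasing continuous transformations of each population's payoffs.

**Proposition 2.** Suppose that for all distinct $\xi,\xi'\in\Delta$ there is a population $k$ such that

$$\sum_{i\in\mathbb S_k}(\xi_i-\xi_i')\big(\mathcal F_i(\xi)-\mathcal F_i(\xi')\big)<0.\tag{5}$$

Then $\mathcal F$ is rival-free.

*Proof:* Let $\xi,\xi'\in\mathbb{NE}_z$. If $\xi_i>\xi'_i$, then $i\in\mathcal B(\xi)$. Since $\xi-\xi'$ sums to zero over $\mathbb S_k$, it follows that $\sum_{i\in\mathbb S_k}(\xi_i-\xi'_i)\mathcal F_i(\xi)\ge0$. Adding the same inequality with $\xi$ and $\xi'$ exchanged shows that (5) fails for every $k$. Hence $\xi=\xi'$. ∎

Condition (5) says that $-\mathcal F$ is a (block) P-function [14], [15], and we call such a game a *P-function game*. Every strictly contractive game is one, because the sum over $k$ of the left sides of (5) is then negative. So is every game for which a fixed positively weighted sum is negative. In general, (5) does not require any such weights to exist.

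## IV. Convergence For Rival-Free Games

Our main theorem makes no assumption on the game other than continuity.

**Theorem 1.** Consider any game, any PC protocol and any bursty clock. For every solution $x$ of the EDM, exactly one of the following holds:

1. $x(t)$ converges to a Nash equilibrium;
2. $\Omega(x)$ contains two rivals.

**Corollary 1.** If the clock is bursty and the game is rival-free, then under every PC protocol every solution converges to the Nash equilibrium. In particular, this holds for all P-function games under the renewal clock with $S(a)=1/(1+a)$.

The hypothesis on the game is exact in the following sense. A subpopulation game of a rival-free game is again rival-free, so Corollary 1 applies to it. Conversely, two rivals are two rest points of a single subpopulation game, under any clock and any PC protocol. Therefore, under a bursty clock, *a game is rival-free if and only if each of its subpopulation games has a state that attracts all solutions.*

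The conclusion also holds approximately when the turnover is small.

**Theorem 2.** Fix a rival-free game with equilibrium $\xi^*$, a PC protocol and $\epsilon>0$. There is $\bar\kappa>0$ such that, for every clock with $\kappa\le\bar\kappa$, every solution satisfies

$$\limsup_{t\to\infty}\|x(t)-\xi^*\|\le\epsilon.$$

In particular, this holds for (3) whenever $m\ge2/\bar\kappa$, for every $\lambda>0$ and every initial condition.

When $\mathcal F$ and $\mathcal T$ are Lipschitz, (3) is the mean dynamic of a finite Markov chain with $N$ agents. Every weak limit of its stationary distributions, as $N\to\infty$, is supported on the closure of the recurrent points of (3) [26], [1, Appendix 12.B]. For $m\ge2/\bar\kappa$, the population states of these points are within $\epsilon$ of $\xi^*$.

We prove both theorems in Appendix B. The idea is to order the agents by the time since their last revision. Almost all agents who have been inactive for a time $a$ have been inactive for a large multiple of $a$, while almost all the others have revised many times in that longer window. So, on every time scale, the population resembles one that plays a subpopulation game. A singular perturbation argument would require the active agents to reach equilibrium on each scale, which is not known in advance. We show only that they abandon strategies that stay below a fixed set of better ones. An induction on the number of best replies then proves that this suffices.

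The proof uses (EDMb) only through the weaker condition

$$\lim_{t\to\infty}\|p(t)-\mathcal F(x(t))\|=0.\tag{6}$$

For a bursty renewal clock, (1) and the renewal theorem give $x(t)-x(t-u)\to0$ for each $u$. Thus (6) holds for $p(t)=\int\mathcal F(x([t-u]_+))\,\mu(du)$, where $\mu$ is any probability measure on $[0,\infty)$. For these clocks, Theorem 1 and Corollary 1 are consequently unaffected by such payoff delays or smoothing.

## V. Results Under Other Renewal Clocks

Irregular revision times do not suffice by themselves. Convergence can fail when the tail is lighter than $1/a$, and also when it is heavier.

**Theorem 3.** Consider a renewal clock whose density is positive on $(0,\infty)$. Suppose that its mean is finite, or that $S$ is regularly varying with index $-\alpha$, where $0<\alpha<1$. Then there is an affine P-function game with finitely many two-strategy populations in which a solution under the Smith protocol does not converge.

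The game is a ring in which each population follows its predecessor, except for one that opposes it. Appendix C shows that a wave of switches travels around a sufficiently long ring forever.

**Corollary 2.** Consider a renewal clock with positive density whose tail is regularly varying with index $-\alpha<0$. All solutions converge, in all rival-free games and under all PC protocols, if and only if $\alpha=1$ and the mean is infinite. For $S(a)=(1+a)^{-\alpha}$, this happens exactly when $\alpha=1$.

*Proof:* If $\alpha=1$, Karamata's theorem [27, §VIII.9] gives $aS(a)/M(a)\to0$. If the mean is also infinite, Proposition 1 and Corollary 1 apply. Theorem 3 covers all other cases, since $\alpha>1$ implies a finite mean. ∎

For Poisson clocks, Hofbauer and Sandholm [12] showed that PC dynamics allow strictly dominated strategies to survive. The next theorem identifies the property of the clock that is responsible.

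**Theorem 4.** Consider a renewal clock.

1. Suppose that its mean is infinite. For every game, PC protocol and solution, we have $x_i(t)\to0$ whenever $i$ is not a best reply at any point of $\Omega(x)$. In particular, all iteratively strictly dominated strategies vanish.
2. Suppose that its mean is finite and its density is positive. There is an affine game with a strictly dominated strategy $i$, and a solution under the Smith protocol, such that $\limsup_{t\to\infty}x_i(t)>0$.

The proof is in Appendix D.

## VI. Examples

### A. A Matching Pennies Example

Consider Jordan's three-player matching pennies game [10] with a congestion cost. There are three populations, each with strategies $+$ and $-$. Let $y_k\in[-1,1]$ be the fraction of population $k$ playing $+$ minus the fraction playing $-$, and set $y_0:=-y_3$. The payoff advantage of $+$ is

$$D_k=y_{k-1}-cy_k,\qquad c>0.$$

For two states with difference $\delta=y-y'$, the left side of (5) is a positive multiple of $\delta_k(\delta_{k-1}-c\delta_k)$. If all of these are nonnegative, then $\delta_k\ne0$ forces $\delta_{k-1}$ to be nonzero and of the same sign. Going around the ring contradicts $\delta_0=-\delta_3$, unless $\delta=0$. So this is a P-function game, with equilibrium $y=0$.

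With unit-rate Poisson clocks and the Smith protocol, the dynamics near the equilibrium are $\dot y_k=D_k-y_k|D_k|$. The linearization has two eigenvalues with real part $1/2-c$, so the equilibrium is unstable when $c<1/2$. With the clock $S(a)=1/(1+a)$, the same agents converge to it from every initial state, for every $c>0$. At $c=0$ the game has rivals, and Corollary 1 does not apply.

### B. A Rock-Paper-Scissors Example

The good rock-paper-scissors game, in which a win gains more than a loss costs, is strictly contractive. The condition for Erlang clocks in [2] asks for an impartial protocol and a lower bound on the revision rate. Under a bursty clock, Corollary 1 gives convergence for every PC protocol.

If a loss costs more than a win gains, the game has rivals. Indeed, start at the equilibrium and move a small mass from paper to rock. Rock becomes the best reply, so the new state is a rival of the equilibrium. For this game we obtain only the alternative in Theorem 1.

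## VII. Conclusion and Future Directions

We have shown that, in the deterministic model with a bursty clock, PC dynamics can fail to converge only by returning repeatedly to two equilibria of one subpopulation game. Uniqueness in all subpopulation games therefore implies global convergence. Among the power-law clocks considered in Corollary 2, this property singles out the exponent one.

Several questions remain open. Our compactness argument gives neither a convergence rate nor an explicit $\bar\kappa$. We expect convergence to be slow, since $\beta(t)$ is at least of order $1/\log t$ for the basic example. We also make no claim about a fixed finite population under a clock with infinite mean. Finally, it would be useful to know when the second alternative of Theorem 1 can be excluded in games that have rivals, such as zero-sum games and Jordan's original game.

## References

[1] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

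[2] S. Kara, N. C. Martins, and M. Arcak, "Population games with Erlang clocks: Convergence to Nash equilibria for pairwise comparison dynamics," arXiv:2204.00593, 2022.

[3] W. H. Sandholm, "Pairwise comparison dynamics and evolutionary foundations for Nash equilibrium," *Games*, vol. 1, 2010.

[4] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, vol. 18, 1984.

[5] W. H. Sandholm, "Potential games with continuous player sets," *J. Economic Theory*, vol. 97, 2001.

[6] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Economic Theory*, vol. 144, 2009.

[7] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[8] M. Arcak and N. C. Martins, "Dissipativity tools for convergence to Nash equilibria in population games," *IEEE Trans. Control of Network Systems*, vol. 8, 2021.

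[9] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[10] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games and Economic Behavior*, vol. 5, 1993.

[11] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[12] J. Hofbauer and W. H. Sandholm, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, vol. 6, 2011.

[13] A.-L. Barabási, "The origin of bursts and heavy tails in human dynamics," *Nature*, vol. 435, 2005.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[15] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games and Economic Behavior*, vol. 114, 2019.

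[16] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philosophical Society*, vol. 54, 1958.

[17] D. S. Leslie and E. J. Collins, "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Annals of Applied Probability*, vol. 13, 2003.

[18] N. Masuda, "Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players," arXiv:0803.1023, 2008.

[19] E. Ahmed et al., "On differences between fractional and integer order differential equations for dynamical games," arXiv:0801.1560, 2008.

[20] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[21] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, vol. 60, 2007.

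[22] K. G. Murty, "Note on a Bard-type scheme for solving the complementarity problem," *Opsearch*, vol. 11, 1974.

[23] T. Szabó and E. Welzl, "Unique sink orientations of cubes," in *Proc. IEEE FOCS*, 2001.

[24] A. Fabrikant, A. D. Jaggard, and M. Schapira, "On the structure of weakly acyclic games," *Theory of Computing Systems*, vol. 53, 2013.

[25] K. B. Erickson, "Strong renewal theorems with infinite mean," *Trans. American Mathematical Society*, vol. 151, 1970.

[26] M. Benaïm and J. W. Weibull, "Deterministic approximation of stochastic evolution in games," *Econometrica*, vol. 71, 2003.

[27] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

## Appendix

### A. Auxiliary Notation and Analysis

We first isolate the only property of PC protocols that the convergence proofs use. A set $B$ of strategies *leads* at $\pi\in\mathbb R^n$ if it meets every $\mathbb S_k$ and

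$$\pi_j>\pi_i\qquad\text{whenever }j\in B,\ i\notin B,\ i\sim j.$$

It leads *by $\delta$* if all these differences are at least $\delta$. Leading is an open condition on $\pi$. The set $\mathcal B(\xi)$ leads at $\mathcal F(\xi)$, and it is contained in every set that leads there.

Let $\Pi$ be the compact set of vectors within distance $1$ of $\mathcal F(\Delta)$.

**Lemma 1.** For each $\delta>0$ there is $q\in(0,1]$, depending only on $\delta$, $\mathcal F$ and $\mathcal T$, with the following property. If $p(u)\in\Pi$ and $B$ leads by $\delta$ at $p(u)$ for all $u\in[s,t]$, then

$$\mathbb P\big(I(t)\notin B\mid I(0),\mathcal N\big)\le(1-q)^{|\mathcal N\cap(s,t]|}.$$

Here $s$, $t$ and $B$ may depend on $\mathcal N$.

*Proof:* By continuity and compactness, the values $\mathcal T_{i,j}(\pi)$ with $i\sim j$, $\pi\in\Pi$ and $\pi_j\ge\pi_i+\delta$ have a lower bound $q\in(0,1]$. Condition on $(I(0),\mathcal N)$. At each revision in $(s,t]$, an agent in $B$ stays in $B$, and an agent outside $B$ enters it with probability at least $q$. ∎

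Next, for a renewal clock, put $\sigma_0:=0$ and $U(a):=\sum_{l\ge0}\mathbb P(\sigma_l\le a)$. We use four standard facts.

- **(R1)** An interval of length $a$ contains at most $U(a)$ revisions on average, and $a/M(a)\le U(a)\le2a/M(a)$. The latter bounds follow from Wald's identity, since the sum of $\min(T_l,a)$ up to the first $l$ with $\sigma_l>a$ lies in $[a,2a]$.
- **(R2)** For fixed $a$, we have $h(t,t+a)\to M(a)/M(\infty)$ as $t\to\infty$. The limit is zero if the mean is infinite. This is the renewal theorem [27, Chapter XI].
- **(R3)** If $S$ is regularly varying with index $-\alpha\in(-1,0)$, the Dynkin–Lamperti theorem [27, §XIV.3] gives, for each $u>0$,
$$\lim_{t\to\infty}h(t,t+ut)=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^u\frac{dv}{v^\alpha(1+v)}.$$
- **(R4)** If $L$ is the number of revisions up to a fixed time, then $(T_1,\dots,T_L)$ and $(T_L,\dots,T_1)$ have the same law. Indeed, the event $\{L=l\}$ is invariant under permutations of $T_1,\dots,T_l$.

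*Proof of Proposition 1:* Let $0<a\le t$. If $(t-a,t]$ is hit and $(t,t+a]$ is missed, then some $\sigma_l\in(t-a,t]$ is followed by $T_{l+1}>a$. By (R1), this has probability at most $U(a)S(a)$.

Suppose instead that $(t-a,t]$ is missed and $(t,t+a]$ is hit. Let $L$ count the revisions up to $t+a$. Then some $j\le L$ satisfies $T_j>a$ and $T_{j+1}+\dots+T_L\le a$. By (R4), this has probability at most

$$\sum_{l\ge0}\mathbb P(\sigma_l\le a,\ T_{l+1}>a)=U(a)S(a).$$

Hence, for any $a_0>0$ and $t\ge a_0$,

$$\beta(t)\le h(t-a_0,t+a_0)+\sup_{a\ge a_0}\frac{4aS(a)}{M(a)}.$$

If (2) holds, we let $t\to\infty$ using (R2), and then let $a_0\to\infty$, to get $\kappa=0$.

Conversely, let $\kappa=0$. The events $\{\sigma_l\le t,\ T_{l+1}>2t\}$ are disjoint, and each implies that $(t,2t]$ is missed. Taking $a=t$ in Definition 2, we obtain

$$\frac{tS(2t)}{M(2t)}\le U(t)S(2t)\le1-h(t,2t)\le\beta(t)+S(t)\to0.$$

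This proves the second part of (2). Moreover, the probability in Definition 2 equals

$$2h(t-a,t+a)-h(t-a,t)-h(t,t+a).$$

If the mean were finite, (R2) would make it tend to $2(M(2a)-M(a))/M(\infty)$, which is positive for small $a$. So the mean is infinite. ∎

### B. Proof of Theorems 1 and 2

The proof has a static part (Proposition 3) and a dynamic part (Proposition 4).

A *profile* is a map $Z:[0,1]\to\mathbb R^n_{\ge0}$ with nondecreasing entries such that $\sum_iZ_i(s)=s$ and $Z(1)\in\Delta$. We call $Z(1)$ its *endpoint*. In our application, $Z(s)$ records the strategies of the share $s$ of agents who have been inactive the longest. Since $\|Z(s)-Z(s')\|=|s-s'|$, the profiles form a compact set under uniform convergence.

Let $\mathcal Z$ be a compact set of profiles. For $Z\in\mathcal Z$ and $0<s<1$, the compact set

$$\mathcal Z[Z,s]:=\{Y\in\mathcal Z\mid Y=Z\text{ on }[0,s]\}$$

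is a *branch* with *root* $Z(s)$. The endpoints of a branch are the endpoints of its members.

We call $\mathcal Z$ *sorted* if every branch, with root $z$, has the following property: whenever a set $B$ leads at $\mathcal F(\xi)$ for all endpoints $\xi$ of the branch, all these endpoints satisfy $\xi_i=z_i$ for every $i\notin B$.

**Proposition 3.** If $\mathcal Z$ is compact and sorted, and no two of its endpoints are rivals, then all its endpoints are Nash equilibria.

*Proof:* Call a branch *good* if all its endpoints lie in $\mathbb{NE}_z$, where $z$ is its root, and *bad* otherwise. It suffices to show that every branch is good. In that case $Z(1)\in\mathbb{NE}_{Z(s)}$ for all $Z\in\mathcal Z$ and $s\in(0,1)$, and (N2) lets us take $s\downarrow0$.

Define the *rank* of a branch as the largest value of $|\mathcal B(\xi)|$ over its endpoints. Suppose that a bad branch exists, and let $\mathcal Y=\mathcal Z[Z,s_0]$ be a bad branch of least rank $\rho$.

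*Step 1: We find a bad branch on which a single set leads.* Consider the levels $s\in[s_0,1]$ such that $Y(1)\in\mathbb{NE}_{Y(s)}$ for all $Y\in\mathcal Y$. By (N2), they form a closed set. It contains $1$ but not $s_0$, so it has a least element $\bar s>s_0$.

Choose $s_\nu\in(s_0,\bar s)$ with $s_\nu\to\bar s$, and $Y^\nu\in\mathcal Y$ with

$$Y^\nu(1)\notin\mathbb{NE}_{Y^\nu(s_\nu)}.\tag{7}$$

Passing to a subsequence, we have $Y^\nu\to Y\in\mathcal Y$. Put $B:=\mathcal B(Y(1))$, so that $|B|\le\rho$.

We claim that the endpoints of $\mathcal Z[Y^\nu,s_\nu]$ converge uniformly to $Y(1)$. Let $W$ be a subsequential limit of profiles $W^\nu\in\mathcal Z[Y^\nu,s_\nu]$. Then $W\in\mathcal Y$ and $W(\bar s)=Y(\bar s)$. By the choice of $\bar s$, both $W(1)$ and $Y(1)$ lie in $\mathbb{NE}_{Y(\bar s)}$. They are not rivals, so they are equal. The claim follows by compactness.

Leading is an open condition. We can therefore fix a large $\nu$ such that, with $V:=Y^\nu$ and $s:=s_\nu$, the set $B$ leads at $\mathcal F(\xi)$ for every endpoint $\xi$ of $\mathcal V:=\mathcal Z[V,s]$. By (7), the branch $\mathcal V$ is bad.

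*Step 2: Exactly one endpoint of $\mathcal V$ has $\rho$ best replies.* Every endpoint $\xi$ of $\mathcal V$ satisfies $\mathcal B(\xi)\subseteq B$. Since $\mathcal V$ is bad, its rank is at least $\rho$. Hence $|B|=\rho$, and some endpoint $\xi^\circ$ has $\mathcal B(\xi^\circ)=B$.

Because $\mathcal Z$ is sorted, every endpoint of $\mathcal V$ agrees with $V(s)$ outside $B$. So every endpoint whose set of best replies is $B$ belongs to $\mathbb{NE}_{V(s)}$. There are no rivals among the endpoints, so $\xi^\circ$ is the only one. All other endpoints of $\mathcal V$ have fewer than $\rho$ best replies.

*Step 3: We produce two rivals.* We have $\xi^\circ\in\mathbb{NE}_{V(s)}$, so (7) gives $V(1)\ne\xi^\circ$. Both vectors sum to one, and hence $V(1)\not\le\xi^\circ$. Consequently,

$$\bar u:=\max\{u\mid V(u)\le\xi^\circ\}$$

lies in $[s,1)$.

For $u\in(\bar u,1)$, the branch $\mathcal Z[V,u]$ is contained in $\mathcal V$. Its endpoints are at least $V(u)$, so $\xi^\circ$ is not among them. By Step 2 its rank is less than $\rho$, and it is therefore good. Thus $V(1)\in\mathbb{NE}_{V(u)}$. Letting $u\downarrow\bar u$ and using (N2) gives $V(1)\in\mathbb{NE}_{V(\bar u)}$.

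On the other hand, $V(s)\le V(\bar u)\le\xi^\circ$, so (N1) gives $\xi^\circ\in\mathbb{NE}_{V(\bar u)}$. The endpoints $V(1)$ and $\xi^\circ$ are thus rivals, a contradiction. ∎

We now construct a sorted set from the dynamics. Fix the game and the protocol. For $\nu=1,2,\dots$, let $(x^\nu,p^\nu)$ satisfy (EDMa) and (6) for a clock with turnover $\kappa_\nu$, where $\kappa_\nu\to0$. Choose $\eta_\nu\to0$ and $\tau_\nu\ge1$ such that, for all $t\ge\tau_\nu$,

$$\beta^\nu(t)\le\eta_\nu,\qquad 1-h^\nu(0,t)\le\eta_\nu,\qquad\|p^\nu(t)-\mathcal F(x^\nu(t))\|\le\eta_\nu.\tag{8}$$

A union bound over adjacent pairs gives the following estimate for the $\nu$-th clock.

- **(C)** Consider $K$ consecutive intervals of equal length in $(0,\infty)$, whose shared endpoints are at least $\tau_\nu$. Outside an event of probability at most $K\eta_\nu$, either all of them are hit or all of them are missed.

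For $0\le a\le t$, define

$$z^{\nu,t}_i(a):=\mathbb P\big(I^\nu(t)=i\text{ and }(t-a,t]\text{ is missed}\big).$$

This vector is continuous and nonincreasing in $a$, and it equals $x^\nu(t)$ at $a=0$. Consider the curve that runs along the segment from $0$ to $z^{\nu,t}(t)$, and then follows $z^{\nu,t}(a)$ as $a$ decreases to $0$. Parametrized by the sum of its entries, it is a profile $Z^{\nu,t}$ with endpoint $x^\nu(t)$. Set

$$\mathcal Z:=\bigcap_{J\ge1}\operatorname{cl}\{Z^{\nu,t}\mid\nu\ge J,\ t\ge J\tau_\nu\}.\tag{9}$$

This compact set consists of the limits of $Z^{\nu,t_\nu}$ along subsequences of $\nu$ with $t_\nu/\tau_\nu\to\infty$.

**Proposition 4.** The set $\mathcal Z$ in (9) is sorted.

*Proof:* Let $Z=\lim Z^{\nu,t_\nu}$ with $t_\nu/\tau_\nu\to\infty$, and let $0<s<1$. Suppose that $B$ leads at $\mathcal F(\xi)$ for all $\xi$ in the compact set $\mathbb E$ of endpoints of $\mathcal Z[Z,s]$. Any member of a branch can serve as its defining profile, so it suffices to prove that $Z_i(1)=Z_i(s)$ for $i\notin B$.

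For $0<u<1$ and large $\nu$, let $a_\nu(u)>0$ be the smallest $a$ such that $(t_\nu-a,t_\nu]$ is missed with probability $u$. It exists by (8) and continuity. It decreases in $u$, and

$$Z^{\nu,t_\nu}(u)=z^{\nu,t_\nu}(a_\nu(u)).$$

*Step 1: We show that $a_\nu(u)/t_\nu\to0$.* Fix $K$ and divide $(0,t_\nu]$ into $K$ equal intervals. For large $\nu$ we have $t_\nu/K\ge\tau_\nu$, so the first interval is missed with probability at most $\eta_\nu$. By (C), the last one is missed with probability at most $(K+1)\eta_\nu$, which is eventually less than $u$. Hence $a_\nu(u)<t_\nu/K$ for large $\nu$.

*Step 2: The recent past stays close to $\mathbb E$.* Fix $K$, let

$$H_\nu:=[t_\nu-Ka_\nu(s),\,t_\nu],$$

and choose any $t'_\nu\in H_\nu$. By Step 1, $t'_\nu/\tau_\nu\to\infty$.

Fix $u\in(0,s]$ and write $a:=a_\nu(u)\ge a_\nu(s)$. Let $A$ be the event that $(t_\nu-(K+1)a,t_\nu]$ is missed. On $A$, we have $I^\nu(t'_\nu)=I^\nu(t_\nu)$, and both $(t_\nu-a,t_\nu]$ and $(t'_\nu-a,t'_\nu]$ are missed.

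Conversely, take either of these two intervals together with its $K$ consecutive translates on each side. These $2K+1$ intervals cover $(t_\nu-(K+1)a,t_\nu]$, and by Step 1 they lie to the right of $\tau_\nu$ for large $\nu$. By (C), the probability that the chosen interval is missed while $A$ fails is at most $(2K+1)\eta_\nu$. It follows that

$$\|z^{\nu,t'_\nu}(a)-z^{\nu,t_\nu}(a)\|\le2(2K+1)\eta_\nu.$$

The second vector is $Z^{\nu,t_\nu}(u)$. The first is $Z^{\nu,t'_\nu}(u_\nu)$, where $u_\nu$ is the sum of its entries, so $u_\nu\to u$. Since profiles are 1-Lipschitz, $Z^{\nu,t'_\nu}(u)\to Z(u)$.

This holds for every $u\in(0,s]$. Thus every subsequential limit of $Z^{\nu,t'_\nu}$ belongs to $\mathcal Z[Z,s]$. As $t'_\nu$ was arbitrary, we conclude that

$$\sup_{t\in H_\nu}\operatorname{dist}(x^\nu(t),\mathbb E)\to0.\tag{10}$$

*Step 3: The active agents end up in $B$.* By compactness, there is $\delta>0$ such that $B$ leads by $2\delta$ throughout $\mathcal F(\mathbb E)$. Let $q$ be the constant of Lemma 1 for $\delta$. It does not depend on $K$. By (8) and (10), for large $\nu$ we have $p^\nu(t)\in\Pi$, and $B$ leads by $\delta$ at $p^\nu(t)$, for all $t\in H_\nu$.

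By (C), outside an event of probability at most $K\eta_\nu$, an agent who revises in $(t_\nu-a_\nu(s),t_\nu]$ revises at least $K$ times in $H_\nu$. So, for $i\notin B$, Lemma 1 gives

$$\begin{aligned}Z^{\nu,t_\nu}_i(1)-Z^{\nu,t_\nu}_i(s)&=\mathbb P\big(I^\nu(t_\nu)=i\text{ and }(t_\nu-a_\nu(s),t_\nu]\text{ is hit}\big)\\&\le(1-q)^K+K\eta_\nu.\end{aligned}$$

Letting $\nu\to\infty$ and then $K\to\infty$ yields $Z_i(1)=Z_i(s)$. ∎

*Proof of Theorem 1:* Apply the construction with the same bursty clock and the same solution $x$ for every $\nu$. The endpoints of $\mathcal Z$ are then exactly the points of $\Omega(x)$. Indeed, $t_\nu/\tau_\nu\to\infty$ implies $t_\nu\to\infty$. Conversely, every point of $\Omega(x)$ is approached along times $t_\nu\ge\nu\tau_\nu$, and the corresponding profiles have a convergent subsequence.

Suppose that $\Omega(x)$ contains no rivals. Propositions 3 and 4 give $\Omega(x)\subseteq\mathbb{NE}(\mathcal F)$. Two distinct Nash equilibria are rivals, so $\Omega(x)$ is a single equilibrium, to which $x(t)$ converges. The two alternatives exclude each other because rivals are distinct. ∎

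*Proof of Theorem 2:* If no such $\bar\kappa$ exists, there are clocks with $\kappa_\nu\to0$ and solutions $x^\nu$ with $\limsup_t\|x^\nu(t)-\xi^*\|>\epsilon$. Choose $t_\nu\ge\nu\tau_\nu$ with $\|x^\nu(t_\nu)-\xi^*\|>\epsilon$. A subsequential limit of $Z^{\nu,t_\nu}$ belongs to $\mathcal Z$, and its endpoint differs from $\xi^*$. By Propositions 3 and 4 this endpoint is a Nash equilibrium, which contradicts uniqueness. The statement about (3) follows from (4). ∎

### C. Proof of Theorem 3

*1) Estimates for the Clock:* Let $\vartheta(t):=t$ if the mean is finite, and $\vartheta(t):=\log(1+t)$ otherwise. Define $G_s(v):=h(s,t)$, where $t$ is given by $\vartheta(t)-\vartheta(s)=v$.

Each $G_s$ is continuous, with $G_s(0)=0$ and $G_s(\infty)=1$. It is strictly increasing, because $h(s,t')-h(s,t)\ge S(t)-S(t')>0$ for $s\le t<t'$. By (R2) or (R3), as $s\to\infty$ it converges pointwise to a function $G_\infty$ with the same properties. By monotonicity in $v$, the map $(s,v)\mapsto G_s(v)$ is jointly continuous on the compact space $[0,\infty]^2$. Hence $G_s^{-1}(u)$ is continuous in $s\in[0,\infty]$ for each $u\in(0,1)$, and

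$$v_0:=\min_sG_s^{-1}(1/8)>0,\qquad v_1:=\max_sG_s^{-1}(5/8)<\infty,$$

$$\gamma:=\min_{s\in[0,\infty],\ 0\le v\le v_1}\big(G_s(v+v_0)-G_s(v)\big)>0.$$

Put $\epsilon:=\min\{1/16,\gamma/3\}$, and choose an integer $d_0\ge1$ with $d_0v_0\ge\max_sG_s^{-1}(1-\epsilon)$. These choices give two properties.

- **(H1)** If $s\le t\le t'$, $h(s,t)\le5/8$ and $h(t,t')=1/8$, then $h(s,t')-h(s,t)\ge3\epsilon$.
- **(H2)** If an interval contains $d_0$ disjoint intervals that are each hit with probability at least $1/8$, then it is hit with probability at least $1-\epsilon$.

*2) The Game:* Take $d:=2d_0$ populations with strategies $+$ and $-$, and define $y_k$ as in §VI-A. Extend the index to all integers by letting population $k+d$ be population $k$ with its two labels exchanged, so that $y_{k+d}=-y_k$. For $1\le k\le d$, strategy $+$ earns $y_{k-1}/\epsilon-y_k$ and strategy $-$ earns $0$. The sign argument of §VI-A shows that this affine game satisfies (5).

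Under the Smith protocol, the following holds for every integer $k$.

- **(F)** While $y_{k-1}\ge2\epsilon$, every revising agent of population $k$ chooses $+$. While $y_{k-1}\le-2\epsilon$, every such agent chooses $-$.

In particular, if $y_j\ge2\epsilon$ on an interval, and $y_{j+1},\dots,y_{j'}$ are at least $2\epsilon$ at its start, then they all remain so throughout the interval. Also, a fraction $h(s,t)$ of each population revises in $(s,t]$, so

$$|y_k(t)-y_k(s)|\le2h(s,t).\tag{11}$$

*3) The Wave:* Consider any solution with $y_1(0)=\dots=y_d(0)=1$. Put $s_k=t_k=0$ for $k\le0$. We construct times $0<s_1<t_1<s_2<t_2<\cdots$ such that the following hold for every $k\ge0$.

- **(a)** $h(s_k,t_k)\le1/8$. If $k\ge1$, then also $h(t_{k-1},s_k)\ge1/8$ and $h(s_{k-1},s_k)\le5/8$.
- **(b)** $y_j\ge2\epsilon$ on $[t_{j-d},t_k]$ for $k<j\le k+d$.
- **(c)** $y_{k+1}\ge1-2\epsilon$ on $[t_{k-d_0},s_k]$.

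They hold for $k=0$. Assume that they hold up to $k$.

By (a), (c) and (11), we have $y_{k+1}(t_k)\ge5/8$. Let $s_{k+1}$ be the first later time at which $y_{k+1}=2\epsilon$. Until then, (b) and (F) keep $y_{k+2},\dots,y_{k+d}$ at or above $2\epsilon$. In particular $y_k\le-2\epsilon$, so all revising agents of population $k+1$ choose $-$. The fraction of that population playing $+$ at time $t$ therefore lies between

$$1-\epsilon-h(s_k,t)\qquad\text{and}\qquad1-h(t_k,t).$$

The upper bound tends to zero, so $s_{k+1}$ is finite. At $s_{k+1}$ the fraction equals $1/2+\epsilon$, which gives $h(t_k,s_{k+1})\le1/2$ and $h(s_k,s_{k+1})\ge3/8$. Since $h$ is subadditive and $h(s_k,t_k)\le1/8$, we obtain

$$h(s_k,s_{k+1})\le5/8,\qquad h(t_k,s_{k+1})\ge1/4.$$

Define $t_{k+1}$ by $h(s_{k+1},t_{k+1})=1/8$. This establishes (a) for $k+1$.

Next, we have $y_{k+1}\ge2\epsilon$ on $[t_{k+1-d},s_{k+1}]$, so all agents of population $k+2$ who revise in this interval choose $+$. If $k+2\le d$, then $y_{k+2}=1$ throughout it. Otherwise, $(t_{k+1-d},t_{k+1-d_0}]$ contains $d_0$ of the intervals $(t_{j-1},s_j]$ with $j\ge1$. By (H2), at least a fraction $1-\epsilon$ of population $k+2$ revises there, and these agents play $+$ until $s_{k+1}$. In both cases (c) holds for $k+1$.

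Finally, (11) now gives $y_{k+2}\ge5/8$ on $[s_{k+1},t_{k+1}]$. Hence $y_{k+2},\dots,y_{k+d}$ stay at or above $2\epsilon$ there, and the revising agents of population $k+1$ still choose $-$. By (H1), at least a fraction $3\epsilon$ of that population has its first revision after $s_k$ in $(s_{k+1},t_{k+1}]$. At most a fraction $\epsilon$ of the population was playing $-$ at $s_k$. So at least a fraction $2\epsilon$ switches from $+$ to $-$ in this interval, and

$$y_{k+1}(t_{k+1})\le2\epsilon-4\epsilon=-2\epsilon.$$

Equivalently, $y_{k+1+d}(t_{k+1})\ge2\epsilon$. This establishes (b) for $k+1$ and completes the induction.

By (a), we have $v_0\le\vartheta(s_{k+1})-\vartheta(s_k)\le v_1$, so $s_k\to\infty$. Applying (c) with $k=ld$ shows that, for every $l\ge1$,

$$(-1)^ly_1\ge7/8\quad\text{on}\quad W_l:=(t_{ld-d_0},s_{ld}].\tag{12}$$

Thus the solution does not converge. ∎

### D. Proof of Theorem 4

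*Part 1.* Suppose that $i$ is not a best reply anywhere on $\Omega(x)$. By compactness, there is $\delta>0$ such that

$$\max_{j\sim i}p_j(s)-p_i(s)\ge2n\delta$$

for all large $s$. When the payoffs of this population are listed in increasing order, there is a gap of at least $2\delta$ above $p_i(s)$. Let $B_s$ consist of the strategies above this gap and all strategies of the other populations. Then $i\notin B_s$, and $B_s$ leads by $2\delta$ at $p(s)$.

Fix $K\ge1$ and $C>0$. By (1), (R2) and the uniform continuity of $\mathcal F$, the set $B_s$ leads by $\delta$ throughout $[s,s+C]$ for all large $s$.

Let $L$ be the number of revisions up to time $t$. By (R4), for $t\ge C$,

$$\mathbb P(L\ge K,\ \sigma_L-\sigma_{L-K}\le C)=\mathbb P(\sigma_K\le C).$$

Moreover, $I(t)=I(\sigma_L)$, and $\sigma_{L-K}\to\infty$ almost surely as $t\to\infty$. Applying Lemma 1 on $[\sigma_{L-K},\sigma_L]$ with the set $B_{\sigma_{L-K}}$, we obtain

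$$\limsup_{t\to\infty}x_i(t)\le(1-q)^K+\mathbb P(\sigma_K>C).$$

Letting $C\to\infty$ and then $K\to\infty$ gives $x_i(t)\to0$.

For iterated dominance, suppose that the strategies removed in earlier rounds vanish. A strategy removed in the next round is strictly dominated on $\Omega(x)$. It is therefore not a best reply there, and it vanishes as well.

*Part 2.* We attach a dominated twin to a cycle, a device taken from [12]. Add to the game of Appendix C a population with three strategies, whose payoffs are

$$\frac{y_1}{8},\qquad-\frac{y_1}{8},\qquad-\frac{y_1}{8}-\frac1{16}.$$

The third strategy is strictly dominated by the second. The ring is unaffected, so (12) still holds. At any revision, an agent of the new population keeps its strategy with probability at least $1/2$.

Let $l$ be even. By (H2), each of $W_l$ and $W_{l+1}$ is hit with probability at least $15/16$. Since the mean is finite, we have $\vartheta(t)=t$, so both lie in an interval of length $2dv_1$. By (R1) and Markov's inequality, this interval contains at most $\bar L:=8U(2dv_1)$ revisions with probability at least $7/8$. All three events thus hold together with probability at least $3/4$.

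Condition on such a clock. By (12), the agent plays the first strategy after its first revision in $W_l$ with probability at least $1/8$. If it still does so at its first revision in $W_{l+1}$, it switches to the third strategy with probability at least $1/8$. Requiring it to keep its strategy at all other revisions from the start of $W_l$ to the end of $W_{l+1}$ multiplies the probability by at least $2^{-\bar L}$.

Hence, at time $s_{(l+1)d}$, at least a fraction $\tfrac34\cdot\tfrac1{64}\cdot2^{-\bar L}$ of the new population plays the dominated strategy. This bound does not depend on $l$, and $s_{(l+1)d}\to\infty$. ∎
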